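# THE CRITICAL CORRELATION FOR LOCAL POLYNOMIAL BACKFITTING WITH NORMAL COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of Opsomer and Ruppert for the bivariate additive model covers truncated normal designs, but the correlation it allows tends to zero as the truncation is removed. This article determines how far the theory extends to untruncated normal covariates, for compactly supported decreasing kernels and global bandwidths. For local linear smoothers with bandwidths of order $n^{-1/5}$, the critical absolute correlation is $7/9$. Below it, for smooth components, the averaged bias and variance approximations hold after any number of sweeps between $C\log n$ and $n^c$. Above it, with probability tending to one, the algorithm is exponentially unstable. The critical value is found for every degree $p\ge1$ and all bandwidths $n^{-a}$ with $0<a<1/2$. For correlations close to one, no stopping rule estimates the first component at the univariate rate, even in a linear model with normal errors.

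*Key words and phrases.* Additive model, backfitting, local polynomial regression, phase transition, early stopping.

## 1. Introduction

Backfitting estimates an additive regression model by smoothing partial residuals against one covariate at a time [Buja, Hastie and Tibshirani (1989)]. Local polynomial smoothers are neither symmetric nor nonnegative, so the stability of the algorithm is not automatic when they are used. Opsomer and Ruppert (1997) proved existence of the estimators, and approximated their bias and variance, for two covariates whose density has compact support and satisfies

$$\sup_{x,z}\left|\frac{f(x,z)}{f_X(x)f_Z(z)}-1\right|<1. \tag{1}$$

Their Remark 3.1 examines (1) for a normal law with correlation $\rho$, restricted to a square with sides of $r$ standard deviations. The condition admits $|\rho|\le0.37$ when $r=3$, and only $|\rho|=O(r^{-2})$ as $r$ grows. They point out that it is merely sufficient.

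Opsomer (2000) extended the analysis to more covariates. Xia (2009) removed (1) for Nadaraya–Watson smoothers when all gaps in the design are shorter than the bandwidth, and conjectured that weak conditions also suffice for local polynomials. Lee, Mammen and Park (2010) studied local constant backfitting stopped after order $\log n$ sweeps, for densities that are positive on a compact rectangle. Jiang, Fan and Fan (2010) reported failures of convergence with highly correlated data. Smooth backfitting [Mammen, Linton and Nielsen (1999); Hiabu, Mammen and Meyer (2022)] converges under weak conditions, but it is a different estimator. To our knowledge, the untruncated normal design has not been analyzed for local polynomial backfitting.

We ask two questions about that design:

1. For which $\rho$ is the algorithm stable?
2. For which $\rho$ do the bias and variance approximations survive, if early stopping is allowed?

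The population algorithm contracts by the factor $\rho^2$ in each sweep, so one might expect all $|\rho|<1$ to qualify. For local linear smoothers with bandwidths of order $n^{-1/5}$, under Assumptions 1–4 below, the answers are instead as follows.

| Absolute correlation | Spectral radius of one sweep | Error after $C\log n$ to $n^c$ sweeps |
|---|---|---|
| below $3/5$ | tends to $\rho^2$ | approximations hold |
| between $3/5$ and $7/9$ | tends to $1$ | approximations hold |
| above $7/9$ | at least a constant $\mu>1$ | maximum exceeds every power of $n$ |

The cause is a vanishing fraction of the sample, lying where both covariates are sparse. Single observations of this kind appear at $3/5$. They make the estimating equations singular, but do no first-order harm to the stopped algorithm. Neighboring pairs of them appear at $7/9$, and the two members of a pair can amplify each other's residuals.

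Section 2 defines the iterates, Section 3 treats stability and Section 4 treats the mean-squared error. Section 5 gives a lower bound for all stopping rules. The lemmas are proved in Appendix A, and Appendix B lists the standard tools (B1)–(B5).

## 2. Definition of the iterates

The observations are independent copies of $(X,Z,Y)$, where

$$Y=\alpha+m_1(X)+m_2(Z)+\varepsilon,\qquad Em_1(X)=Em_2(Z)=0.$$

The error is independent of the covariates, with mean $0$ and variance $\sigma^2>0$. Boldface letters denote vectors of values at the $n$ observations.

Row $i$ of the smoother matrix $S_1$ gives the value at $X_i$ of the least squares polynomial of degree at most $p$, with weights $K((X_j-X_i)/h_1)$. The points with positive weight form the *window* of $i$. Since $X_i$ belongs to its own window, this value is always unique. If the window consists of at most $p+1$ distinct points, the fit interpolates and the row is the unit vector $e_i^T$. The matrix $S_2$ is defined in the same way from the $Z_i$ and $h_2$.

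Let $J=\mathbf 1\mathbf 1^T/n$ and $S_j^*=(I-J)S_j$. Starting from $\hat{\boldsymbol m}_2^{(0)}=0$, sweep $k$ computes

$$\hat{\boldsymbol m}_1^{(k)}=S_1^*(\boldsymbol Y-\hat{\boldsymbol m}_2^{(k-1)}),\qquad \hat{\boldsymbol m}_2^{(k)}=S_2^*(\boldsymbol Y-\hat{\boldsymbol m}_1^{(k)}),$$

and the fit is $\hat{\boldsymbol m}^{(k)}=J\boldsymbol Y+\hat{\boldsymbol m}_1^{(k)}+\hat{\boldsymbol m}_2^{(k)}$. Put

$$M=S_1^*S_2^*=(I-J)S_1S_2,\qquad A_j=(I-J)(I-S_j),\qquad G_k=\sum_{j=0}^{k-1}M^j.$$

By induction,

$$\hat{\boldsymbol m}_1^{(k)}=(I-J-G_kA_1)\boldsymbol Y\equiv W_{1,k}\boldsymbol Y,\qquad \hat{\boldsymbol m}^{(k)}=(I-A_2G_kA_1)\boldsymbol Y\equiv W_k\boldsymbol Y. \tag{2}$$

The estimators of Opsomer and Ruppert (1997) have $(I-M)^{-1}$ in place of $G_k$.

We write $\langle u,v\rangle=u^Tv/n$, $\|v\|$ for the corresponding norm and $|v|$ for Euclidean length. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm and $\operatorname{spr}$ the spectral radius. Order symbols for vectors and matrices refer to $\|\cdot\|$. The projection on the coordinates in a set $D$ is $P_D$. Positive constants $c,C$ do not depend on $n$ and may change between appearances. "With probability tending to one" is abbreviated w.h.p.

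## 3. Existence and stability

**ASSUMPTION 1.** The degree is $p\ge1$. The kernel $K$ is a symmetric Lipschitz density that vanishes outside $(-1,1)$ and is strictly decreasing on $[0,1]$.

**ASSUMPTION 2.** $(X,Z)$ is bivariate normal with standard margins and a fixed correlation $\rho\in(-1,1)$.

**ASSUMPTION 3.** The bandwidths are nonrandom, and $h_1,h_2=n^{-a+o(1)}$ for some $0<a<1/2$.

The Epanechnikov, biweight and tricube kernels satisfy Assumption 1. Define

$$\rho_s=\frac{s(1-a)-a}{s(1-a)+a},\qquad \delta=(1-a)\frac{1-|\rho|}{1+|\rho|}.$$

Then $|\rho|-\rho_s$ has the sign of $a-s\delta$. In particular $\rho_1=1-2a$ and $\rho_2=(2-3a)/(2-a)$, which equal $3/5$ and $7/9$ when $a=1/5$.

**THEOREM 3.1.** *Let Assumptions 1–3 hold. There is a constant $\mu>1$, depending only on $K$ and $p$, such that the following statements are true.*

(i) *If $|\rho|<\rho_1$, then $\operatorname{spr}(M)\to\rho^2$ in probability.*

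(ii) *If $\rho_1<|\rho|<\rho_2$, then $I-M$ is singular w.h.p. and $\operatorname{spr}(M)\to1$ in probability.*

(iii) *If $|\rho|>\rho_2$, then w.h.p. $\operatorname{spr}(M)\ge\mu$, and $\limsup_k\|\hat{\boldsymbol m}^{(k)}\|^{1/k}\ge\mu$ for every $\boldsymbol Y$ outside a proper subspace of $\mathbb R^n$.*

**REMARK 3.1.** Part (iii) has no counterpart for $p=0$, since $S_1S_2$ is then a stochastic matrix. For odd $p$ and the usual exponent $a=1/(2p+3)$, the critical value is $\rho_2=(4p+3)/(4p+5)$. We make no claim at the critical values themselves.

**REMARK 3.2.** Truncating the design to $[-r_n/2,r_n/2]^2$ with $r_n\ge(8\log n)^{1/2}$ changes the law of the sample by $o(1)$ in total variation. All our theorems therefore hold for these truncated designs too.

Replacing $Z$ by $-Z$ if necessary, we take $\rho\ge0$ in all proofs. Let $\phi$ be the standard normal density. Let $K_{(p)}$ be the equivalent kernel of degree $p$ [Ruppert and Wand (1994)], and write $\mu_j(K)=\int u^jK(u)\,du$ and $R(K)=\int K^2$. Fix

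$$0<\eta<\min\{\delta/20,\ (1-\rho)(1-2a)/2\},$$

so small that $s\delta>a$ implies $s(\delta-2\eta)>a$ for $s=1,2$. Set

$$\tau_0=(\eta\log n)^{1/2},\qquad \tau=\{2(1-a-\eta)\log n\}^{1/2}.$$

Thus $nh_j\phi(\tau)=n^{\eta+o(1)}$. Divide each axis into *cells* of length $h_j/2$. The first two lemmas are stated for $S_1$ and hold equally for $S_2$.

**LEMMA 3.1.** *For every design, the rows of $S_1$ have Euclidean length at most $1$, and $0<[S_1]_{ii}\le1$. The squared lengths of the rows belonging to any one cell have sum at most $C$. Consequently $\|S_1\|\le C$.*

**LEMMA 3.2.** *W.h.p., every cell that contains a point $x$ with $|x|\le\tau+2$ holds $(1+o(1))nh_1\phi(x)/2$ observations. Moreover, uniformly over $|X_i|\le\tau+1$,*

$$[S_1]_{ij}=\frac{K_{(p)}(u_{ij})+O(n^{-c})}{nh_1\phi(X_i)}\,1\{|u_{ij}|<1\},\qquad u_{ij}=\frac{X_j-X_i}{h_1}. \tag{3}$$

*The absolute row sums of $S_1$ are at most $n^{o(1)}$ w.h.p., and*

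$$\|S_1\|_F^2=\{2R(K_{(p)})+o_p(1)\}\,\{2\log(nh_1)\}^{1/2}/h_1. \tag{4}$$

Partition the observations into four sets:

$$\begin{aligned}
I_0&=\{i:\max(|X_i|,|Z_i|)\le\tau_0\}, & D&=\{i:\min(|X_i|,|Z_i|)>\tau\},\\
I_1&=\{i\notin I_0\cup D:|Z_i|\le|X_i|\}, & I_2&=\{i\notin I_0\cup D:|X_i|<|Z_i|\}.
\end{aligned}$$

Then $S_1S_2=V+\Delta+U$, where

$$V=S_1P_{I_0}S_2,\qquad \Delta=S_1P_{I_1\cup I_2}S_2,\qquad U=S_1P_DS_2.$$

Let $F=\{i:\max(|X_i|,|Z_i|)>\tau-1\}$ and $L=\lfloor(\log n)/10\rfloor$. Let $H_l$ be the orthonormal Hermite polynomials.

**LEMMA 3.3.** *The following hold w.h.p.*

(a) $\|P_{I_1}S_2\|+\|S_1P_{I_2}\|\le n^{-c}$.

(b) *$\#D\le n^{a-\delta+3\eta}$ and $\#F\le n^{1/2}$. The matrix $U=P_FUP_F$ is an orthogonal direct sum of blocks of bounded dimension. If $\rho<\rho_2$, then $P_DS_2S_1P_D$ is diagonal with entries in $[0,1]$. If $\rho<\rho_1$, then $U=0$.*

(c) *$\max_{i,j}|V_{ij}|\le n^{-1+\eta+o(1)}$ and $\|V\|_F\le C$. For $1\le l\le L$ there are vectors $\xi_l=H_l(\boldsymbol X)+O(n^{-c})$ and $\zeta_l=H_l(\boldsymbol Z)+O(n^{-c})$ that vanish on $F$. Each family is orthonormal, $\langle\xi_l,\zeta_{l'}\rangle=\rho^l1\{l=l'\}$, and*

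$$M=T+U+O(n^{-c}),\qquad T=\frac1n\sum_{l=1}^L\rho^l\xi_l\zeta_l^T. \tag{5}$$

The matrix $T$ plays the part of $T_{12}^*$ in Opsomer and Ruppert (1997), and $U$ is the new term. Note that $TU=UT=0$ and $\|T^k\|=\rho^{2k-1}$ for $k\ge1$.

**LEMMA 3.4.** *Take the bandwidth to be $1$. Each of the following holds on a nonempty open set of designs, each consisting of finitely many distinct points of $[-2,2]$.*

(a) *The leading $2\times2$ block $Q$ of the smoother matrix has positive entries, and $\operatorname{spr}(Q)>1$.*

(b) *There are at least nine points, and the smoother matrix has an eigenvalue of modulus greater than $1$.*

*On these sets the matrices concerned depend continuously on the design.*

We next show that such configurations occur in the sample. Let $t_j>0$ solve $nh_j\phi(t_j)=1$. Pack $[t_j,t_j+1/t_j]$ with $n^{a+o(1)}$ disjoint *slots* of length $8h_j$, and measure position in a slot from its center in units of $h_j$. Divide the $Z$-slots into $s$ nearly equal groups. A *site* consists of one $X$-slot and one $Z$-slot from each group.

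A *pattern* prescribes finitely many points of three kinds:

- $s$ *principal points*, the $i$th having a given position in the $X$-slot and position $0$ in the $i$th $Z$-slot;
- *$X$-satellites*, having given positions in the $X$-slot and $|Z|\le\tau$;
- *$Z$-satellites*, having given positions in given $Z$-slots and $|X|\le\tau$.

The positions in each slot are distinct and lie in $[-2,2]$. The pattern *occurs* at a site if the observations falling in its slots are exactly of this description, with positions correct to within a tolerance $\beta$. We take $\beta<1$ fixed and less than half of every gap between positions.

**LEMMA 3.5.** *If $\rho>\rho_s$, every pattern with $s$ principal points occurs at some site w.h.p. Furthermore, for any events $\mathcal B_n$,*

$$P(\mathcal B_n)\le o(1)+2\max_{\rm sites}P(\mathcal B_n\mid\text{the pattern occurs at the site}). \tag{6}$$

Lemmas 3.4(a) and 3.5 produce an approximate eigenvector of $M$ with eigenvalue above $1$. This does not prove instability, because approximate eigenvalues of a large nonnormal matrix can be far from its spectrum [Trefethen and Embree (2005)]. We shall vary one row of $S_2$ and apply Schottky's theorem. The idea of averaging over a rank-one perturbation is borrowed from the self-adjoint theory of Simon and Wolff (1986).

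**PROPOSITION 3.1.** *There is $\mu=\mu(K,p)>1$ such that, if Assumptions 1–3 hold, $|\rho|>\rho_2$ and $k_n\to\infty$, then $\max_{k\le k_n}\|W_k\|>\mu^{k_n}$ w.h.p.*

PROOF. *Step 1: the pattern.* Take two principal points, labeled $1$ and $2$. In the $X$-slot place a design from Lemma 3.4(a), whose remaining points are the $X$-satellites. Point $2$ is alone in its $Z$-slot. Point $1$ has $p+1$ $Z$-satellites at $Z_1+h_2\omega_j$, where

$$-1<\omega_0<-\tfrac12,\qquad \tfrac12<\omega_1<\dots<\omega_p<1. \tag{7}$$

Their windows hold at most $p+1$ points, so their rows in $S_2$ are unit vectors.

The $Z$-window of point $1$ holds $p+2$ points. Let $d$ be the vector supported on that window which annihilates polynomials of degree $p$ and has entry $1$ at point $1$. Write $d_{(j)}$ for its entry at $\omega_j$. The weighted residual space is one-dimensional, which gives

$$e_1^T(I-S_2)=\theta d^T,\qquad \theta=\Big\{1+K(0)\sum_{j=0}^p d_{(j)}^2/K(\omega_j)\Big\}^{-1}. \tag{8}$$

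The $d_{(j)}$ are nonzero and do not change when $\omega$ is multiplied by a scalar. Along each ray in $\omega$, therefore, $S_2$ changes only through $\theta$, which is strictly monotone.

Let $\Theta=\operatorname{diag}(1-\theta,1)$. Since $\theta\to0$ as $\omega_0\to-1$, we can fix the pattern, the tolerance and $\mu>1$ so that at every occurrence $\operatorname{spr}(\Theta Q)\ge\mu^5$. We can also arrange that the entries of $Q$ stay in a compact subset of $(0,\infty)$, and that $\omega$ stays in a compact subset $\mathcal K$ of (7). Then $\theta$ is bounded away from $0$ and $1$, and $|d|\le C$.

*Step 2: growth for a fixed number of sweeps.* Let $\Omega$ be the event that $|S_2e_j|\le n^{-c}$ whenever $|Z_j|\le\tau$. It holds w.h.p. by Lemma 3.2. Put $k=k_n$ and

$$\mathcal B_n=\Omega\cap\Big\{\max_{j\le k}\|W_j\|\le\mu^k\Big\}.$$

Condition on an occurrence at a given site, on the labels of its points, and on all covariate values except the $Z$-values of the $Z$-satellites. This determines whether $\Omega$ holds. The remaining variable $\omega$ has a density bounded by a constant, because the normal density varies by a factor $1+o(1)$ across a slot. Call $\omega$ *quiet* if $\mathcal B_n$ holds.

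Define $\gamma_j=d^T(S_1S_2)^jS_1e_1$. Suppose $v$ is supported on $\{1,2\}$. Then $S_1v$ equals $Qv$ on $\{1,2\}$ and is otherwise supported on the $X$-satellites. Also $S_2e_1=(1-\theta)e_1$ and $S_2e_2=e_2$. On $\Omega$ it follows that

$$|S_2S_1v-\Theta Qv|\le Cn^{-c}|v|,\qquad d^TS_1v=(Qv)_1.$$

By Lemma 3.1 and the Perron–Frobenius theorem, for each fixed $j$,

$$\gamma_j=[Q(\Theta Q)^j]_{11}+o(1)\ge c\mu^{5j}-o(1). \tag{9}$$

Here $c$ does not depend on $j$, and the error is uniform in $\omega$ and in the conditioning.

*Step 3: the fit controls the $\gamma_j$.* Let $\Gamma_j=\sum_{i<j}\gamma_i$. We have $(e_1-e_2)^TA_2=\theta d^T$, $d^T\mathbf 1=0$ and $S_1S_2e_1=(1-\theta)S_1e_1$. Hence (2) gives

$$(e_1-e_2)^T(I-W_j)e_1=\theta\sum_{i<j}d^T(S_1S_2)^i(I-S_1)e_1=\theta\{1+(1-\theta)\Gamma_{j-1}-\Gamma_j\}.$$

This is a stable recursion for $\Gamma_j$. For quiet $\omega$ it yields

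$$|\gamma_j|\le C\mu^k,\qquad 0\le j<k. \tag{10}$$

*Step 4: few parameters are quiet.* Fix a ray and consider the formal series $g_\theta(x)=\sum_j\gamma_jx^{j+1}$. Moving from $\theta'$ to $\theta$ subtracts $(\theta-\theta')S_1e_1d^T$ from $S_1S_2$. The resolvent identity gives $g_\theta-g_{\theta'}=-(\theta-\theta')g_\theta g_{\theta'}$, that is,

$$\{1-(\theta-\theta')g_\theta\}\{1+(\theta-\theta')g_{\theta'}\}=1.$$

Let $\bar g_\theta$ be the truncation of $g_\theta$ at degree $k$. Truncating both series changes the product only in degrees $k+1,\dots,2k$. If both parameters are quiet, (10) shows that the change is $O(k^2\mu^{-k})$ on the complex disc $|x|<\mu^{-3}$. For large $n$, the polynomial $\bar g_\theta$ therefore omits the value $1/(\theta-\theta')$ on that disc.

Fix $\kappa>0$, and suppose that a ray contains three quiet points at mutual distances at least $\kappa$. By compactness of $\mathcal K$, their values $\theta,\theta',\theta''$ are separated by some $\kappa'>0$ that depends only on $\kappa$. Put $y'=1/(\theta-\theta')$ and $y''=1/(\theta-\theta'')$. The function $(\bar g_\theta-y')/(y''-y')$ omits $0$ and $1$, and its modulus at the origin is at most $\kappa'^{-2}$.

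By (B5), $|\bar g_\theta|\le C_\kappa$ on $|x|\le\mu^{-4}$. Cauchy's estimate gives $|\gamma_j|\le C_\kappa\mu^{4j+4}$ for all $j<k$. For a large fixed $j$ and all large $n$, this contradicts (9).

The quiet points of each ray are thus covered by two intervals of length $2\kappa$. Integration in polar coordinates bounds the conditional probability of $\mathcal B_n$ by $C\kappa$. Since $\kappa$ is arbitrary, (6) gives $P(\mathcal B_n)\to0$. □

PROOF OF THEOREM 3.1. (i) Here $M=T+O(n^{-c})$. The matrix $T$ is an orthogonal sum of blocks of dimension at most two, with eigenvalues $0$ and $\rho^{2l}$. Its resolvent is therefore bounded, uniformly in $n$, at any fixed distance from these numbers. The spectrum of $M$ lies within $o(1)$ of them. If $\rho\neq0$, the spectral projection for a small circle around $\rho^2$ remains nonzero under the perturbation.

(ii) By Lemma 3.3(b), the matrices $U^k=S_1P_D(P_DS_2S_1P_D)^{k-1}S_2$ are bounded uniformly in $k$. So are the powers of $T+U$, and (B4) gives

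$$\|M^k\|\le C(1+Cn^{-c})^k\quad\text{for all }k,\text{ whenever }\rho<\rho_2. \tag{11}$$

Lemma 3.5 with $s=1$ and no satellites provides an $i$ with $S_1e_i=S_2e_i=e_i$. Then $M$ fixes $(I-J)e_i$.

(iii) Let $\lambda_n=\limsup_k\|W_k\|^{1/k}$. On $\{\lambda_n<\mu\}$ we have $\mu^{-k}\max_{j\le k}\|W_j\|\to0$ as $k\to\infty$. We can therefore choose $k_n\ge n$ with

$$P\Big(\lambda_n<\mu,\ \max_{j\le k_n}\|W_j\|>\mu^{k_n}\Big)\le1/n.$$

Proposition 3.1 then shows that $\lambda_n\ge\mu$ w.h.p. By (2), $\lambda_n\le\max\{1,\operatorname{spr}(M)\}$. Finally, the vectors $\boldsymbol Y$ with $\limsup_k\|W_k\boldsymbol Y\|^{1/k}<\mu$ form a subspace, which is proper when $\lambda_n\ge\mu$. □

## 4. Conditional mean-squared error

Let

$$\mathrm{MASE}_1(k)=E\big(\|\hat{\boldsymbol m}_1^{(k)}-\boldsymbol m_1\|^2\mid\boldsymbol X,\boldsymbol Z\big),$$

and define $\mathrm{MASE}(k)$ in the same way for the whole regression function. No observations are trimmed from these averages.

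**ASSUMPTION 4.** The functions $m_1$ and $m_2$ have bounded derivatives of orders $p+1$ and $p+2$.

The centered univariate bias functions and their Hermite coefficients are

$$b_j=\frac{h_j^{p+1}\mu_{p+1}(K_{(p)})}{(p+1)!}\Big(m_j^{(p+1)}-\int m_j^{(p+1)}\phi\Big),\qquad b_{jl}=\int b_jH_l\,\phi.$$

Put $R_n=h_1^{2p+2}+h_2^{2p+2}+(\log n)^{1/2}/(nh_1)$.

**THEOREM 4.1.** *Let Assumptions 1–4 hold and $|\rho|<\rho_2$. There are $C_0,c_0>0$ such that, uniformly over $C_0\log n\le k\le n^{c_0}$,*

$$\mathrm{MASE}_1(k)=\sum_{l\ge1}\Big(\frac{b_{1l}-\rho^lb_{2l}}{1-\rho^{2l}}\Big)^2+\frac{2\sigma^2R(K_{(p)})\{2\log(nh_1)\}^{1/2}}{nh_1}+o_p(R_n) \tag{12}$$

*and $\mathrm{MASE}(k)=O_p\{R_n+(\log n)^{1/2}/(nh_2)\}$. If $|\rho|<\rho_1$, the same holds over $C_0\log n\le k\le\infty$.*

**THEOREM 4.2.** *Let Assumptions 1–3 hold and $|\rho|>\rho_2$. For any $m_1,m_2$, any $C_0>0$ and any $k_n$ with $k_n/\log n\to\infty$, w.h.p.*

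$$\max_{C_0\log n\le k\le k_n}\min\{\mathrm{MASE}(k),\mathrm{MASE}_1(k)\}\ge\mu^{k_n}.$$

**REMARK 4.1.** The first term of (12) is the limiting mean square of the bias in Corollary 4.1 of Opsomer and Ruppert (1997). The second is their variance, integrated against $\phi$ over $|x|\le\{2\log(nh_1)\}^{1/2}$. By (4), the univariate smoother carries the same logarithmic factor. Theorem 4.2 shows that $\rho_2$ in Theorem 4.1 cannot be replaced by any larger number.

**REMARK 4.2.** These statements are asymptotic. Our patterns are rare, and we do not estimate the sample size at which they become likely. The results also do not cover nearest-neighbor bandwidths, which widen in the tails.

PROOF OF THEOREM 4.1. Take $c_0\le\eta$ smaller than one third of each of the finitely many exponents $c$ below. By (5), (11) and telescoping,

$$\|M^j\|\le C,\qquad M^j=T^j+U^j+O(jn^{-c}),\qquad 1\le j\le n^{c_0}. \tag{13}$$

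*Variance.* Lemma 3.3 and (4) give

$$\|M\|_F\le\|V\|_F+n^{-c}(\|S_1\|_F+\|S_2\|_F)+C(\#D)^{1/2}\le n^{a/2-c}.$$

Since $W_{1,k}=S_1-JS_1-\sum_{j=1}^{k-1}M^jA_1$, we obtain $\|W_{1,k}-S_1\|_F\le C+Ckn^{a/2-c}=o(\|S_1\|_F)$. The averaged variance is $\sigma^2\|W_{1,k}\|_F^2/n$, so (4) gives the second term of (12).

*Bias.* From (2) and the identity $A_1=I-J-M-S_1^*A_2$, the conditional bias is

$$-J\boldsymbol m_1+M^k\boldsymbol m_2+G_k(-A_1\boldsymbol m_1+S_1^*A_2\boldsymbol m_2). \tag{14}$$

The first term is $O_p(n^{-1/2})$.

For the second term, the error in (13) is too large, and we must show that the vectors $v_j=M^j\boldsymbol m_2$ do not concentrate near $D$. Let $q=1/\eta$ and $\|v\|_q=(n^{-1}\sum|v_i|^q)^{1/q}$. Interpolation (B3) between the bounds in Lemmas 3.1–3.3 gives $\|S_1\|_q,\|S_2\|_q\le n^{o(1)}$ and $\|\Delta\|_q\le n^{-c}$. By Lemma 3.3(b), $\sup_j\|U^j\|_q\le n^{o(1)}$. Hence (B4) gives $\|(U+\Delta)^j\|_q\le n^{o(1)}$ for $j\le n^{c_0}$. Now

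$$v_{j+1}=(U+\Delta)v_j+(V-JS_1S_2)v_j.$$

By (13), $\|v_j\|\le C$. By Lemma 3.3(c), the entries of the last vector are therefore at most $n^{\eta+o(1)}$. Those of $v_0$ are at most $n^{o(1)}$ w.h.p., because $m_2$ grows polynomially. It follows that $\|v_j\|_q\le n^{2\eta+o(1)}$. Hölder's inequality and $\eta<\delta/20$ give

$$\|Uv_j\|\le C(\#D/n)^{1/2-\eta}\|S_2v_j\|_q\le n^{(a-1-\delta+9\eta)/2+o(1)}\le n^{(a-1)/2-\delta/4}.$$

Fix $r\in(\rho^2,1)$. By (5) and (B4), $\|(M-U)^j\|\le Cr^j$. The recursion $v_{j+1}=(M-U)v_j+Uv_j$ then yields

$$\|M^k\boldsymbol m_2\|\le Cr^k+Cn^{(a-1)/2-\delta/4}.$$

This is $o(R_n^{1/2})$ when $C_0$ is large enough.

For the third term of (14), we first claim that $-A_j\boldsymbol m_j=\boldsymbol b_j+O(n^{-c}h_j^{p+1})$. On the rows covered by (3), this is Taylor's formula. On each remaining cell, subtract a Taylor polynomial of degree $p$ and apply Lemma 3.1. These cells contribute at most $Ch_j^{2p+2}\#F/n$ to the squared norm, which proves the claim. Subtracting constants cell by cell shows in the same way that $S_2\boldsymbol b_2=\boldsymbol b_2+O(h_2^{p+2})$.

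Up to $o(R_n^{1/2})$, the third term is therefore

$$\boldsymbol b_1+\sum_{j=1}^{k-1}M^j\boldsymbol b_1-\sum_{j=1}^kM^j\boldsymbol b_2.$$

We may replace $M^j$ by $T^j$, by (13) and because $\|U^j\boldsymbol b_i\|\le C\|P_F\boldsymbol b_i\|\le Cn^{-1/4}h_i^{p+1}$. Chebyshev's inequality gives, uniformly in $l\le L$ and with errors $O(n^{-c}R_n^{1/2})$,

$$\langle\xi_l,\boldsymbol b_1\rangle=b_{1l},\qquad\langle\zeta_l,\boldsymbol b_1\rangle=\rho^lb_{1l},\qquad\langle\zeta_l,\boldsymbol b_2\rangle=b_{2l}.$$

The law of large numbers and Parseval's identity give $\boldsymbol b_1=\sum_{l\le L}b_{1l}\xi_l+o_p(h_1^{p+1})$. Since $T^jv=\sum_l\rho^{l(2j-1)}\langle\zeta_l,v\rangle\xi_l$, summing the geometric series shows that (14) equals

$$\sum_{l=1}^L\frac{b_{1l}-\rho^lb_{2l}}{1-\rho^{2l}}\,\xi_l+o_p(R_n^{1/2}).$$

This proves (12). The bound for $\mathrm{MASE}(k)$ follows from (4) and

$$\hat{\boldsymbol m}_2^{(k)}-\boldsymbol m_2=S_2^*(\boldsymbol\varepsilon+\boldsymbol m_1-\hat{\boldsymbol m}_1^{(k)})-A_2\boldsymbol m_2-J\boldsymbol m_2.$$

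If $\rho<\rho_1$, then $U=0$ and $\|M^j\|\le Cr^j$. Sweeps beyond $n^{c_0}$ then change $G_k$ by less than any power of $1/n$. □

PROOF OF THEOREM 4.2. Proposition 3.1 gives, w.h.p., a $k\le k_n$ with $\|W_k\|>\mu^{k_n}$. Since $\|W_k\|\le C^k$, this $k$ exceeds $C_0\log n$. Since $W_k=J+S_2^*+(I-S_2^*)W_{1,k}$, we also have $\|W_{1,k}\|\ge c\mu^{k_n}$. Both averaged variances are thus at least $c\mu^{2k_n}/n\ge\mu^{k_n}$. □

## 5. Extension to arbitrary stopping rules

Theorem 4.2 leaves open whether some well-chosen sweep is accurate. For strong enough correlation, none need be.

**THEOREM 5.1.** *There are constants $s$ and $C_1$, depending only on $K$ and $p$, with the following property. Let Assumptions 1–3 hold with $|\rho|>\rho_s$, and let $Y=X+Z+\varepsilon$ with normal errors. Then w.h.p.*

$$\inf_{k\ge1}\|\hat{\boldsymbol m}_1^{(k)}-\boldsymbol m_1\|^2\ge n^{-C_1(1-|\rho|)}.$$

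**REMARK 5.1.** The bound concerns the realized loss, so it covers stopping rules that use the responses or the true functions. The exponent tends to zero as $|\rho|\to1$, although each smoother reproduces its own component exactly.

PROOF. Since $A_1\boldsymbol m_1=0$, the error is the orthogonal sum of $-J\boldsymbol m_1$ and $W_{1,k}\boldsymbol Y'$, where $\boldsymbol Y'=\boldsymbol Y-\boldsymbol m_1$. It suffices to bound the latter. After changes of sign we may assume that $\rho>0$ and $\boldsymbol Y'=\boldsymbol Z+\boldsymbol\varepsilon$. Let $s\ge9$ be the size of a design from Lemma 3.4(b). Then $\rho>\rho_s>4/5$, so $\rho^3>1/2$.

*Late sweeps.* Apply Lemma 3.5 to this design, with all points principal and a small tolerance. W.h.p. there is a complex vector $u$ with

$$|u|=1,\qquad u^TS_2=u^T,\qquad u^TS_1=\lambda u^T,\qquad |\lambda|\ge\lambda_0>1,$$

where $\lambda_0$ depends only on $K$ and $p$. Because $S_1\mathbf 1=\mathbf 1$, we have $u^T\mathbf 1=0$. Induction on the sweeps gives $u^TW_{1,k}\boldsymbol Y'=\lambda^ku^T\boldsymbol Y'$. By normality, $|u^T\boldsymbol Y'|\ge n^{-1/2}$ w.h.p. With $A=1/\log\lambda_0$, it follows that

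$$\|W_{1,k}\boldsymbol Y'\|\ge\lambda_0^k/n\ge1\qquad\text{for all }k\ge A\log n.$$

*Early sweeps.* The conditional mean of $W_{1,k}\boldsymbol Y'$ is $M^k\boldsymbol Z$, by (14). We claim that w.h.p.

$$\|M^k\boldsymbol Z\|\ge c\rho^{3k},\qquad 1\le k\le A\log n. \tag{15}$$

Put $B=T+U$. By (5) and Lemma 3.1, there is $c_1>0$ such that

$$\|M^l-B^l\|+\|M^{2l}-B^{2l}\|\le32^{-l}n^{-c},\qquad 1\le l\le c_1\log n+1. \tag{16}$$

Since $\langle\xi_1,B^l\boldsymbol Z\rangle=\rho^{2l-1}(1+o(1))$, we obtain $\|M^l\boldsymbol Z\|\ge\rho^{2l}\|\boldsymbol Z\|$ for these $l$.

To go beyond this range we use an inequality of three-circles type. Set $N=\lceil A/c_1\rceil$ and $w=\rho^{1/(3N)}$, and let $\nu\in[1/2,1]$. The matrix $B$ is an orthogonal sum of blocks $B_0$ of bounded dimension and norm. For each block, some circle about the origin with radius in $[\nu w^2,\nu w]$ stays at distance at least $c$ from its spectrum. On that circle the resolvent is bounded, by Cramer's rule. Separating the spectrum inside the circle from that outside gives

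$$B_0^l=\frac1{2\pi i}\oint z^l(z-B_0)^{-1}dz-\frac1{2\pi i}\oint z^{-l}(z-B_0)^{-1}dz\;B_0^{2l}.$$

Together with (16), this implies for every vector $v$ that

$$\|M^lv\|\le C(\nu w)^l\|v\|+C(\nu w^2)^{-l}\|M^{2l}v\|. \tag{17}$$

For $c_1\log n<k\le A\log n$, take $l=\lceil k/N\rceil$ and $y_j=\|M^{jl}\boldsymbol Z\|$. Then $l$ lies in the range of (16) and tends to infinity. By (17), for large $n$,

$$y_j\ge\nu^ly_{j-1}\quad\text{implies}\quad y_{j+1}\ge(\nu w^3)^ly_j.$$

Start with $\nu=\rho^2$. For $N$ steps $\nu$ remains at least $\rho^3$, so $y_N\ge\rho^{3Nl}y_0$. As $0\le Nl-k<N$ and $\|M\|\le C$, this proves (15).

Given the design, $\langle W_{1,k}\boldsymbol Y',M^k\boldsymbol Z\rangle/\|M^k\boldsymbol Z\|^2$ is normal with mean $1$. Whatever its variance, its modulus is below $(\log n)^{-2}$ with probability $O((\log n)^{-2})$. A union bound gives, w.h.p.,

$$\min_{1\le k\le A\log n}\|W_{1,k}\boldsymbol Y'\|^2\ge c(\log n)^{-4}n^{-6A\log(1/\rho)}.$$

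Since $\log(1/\rho)\le2(1-\rho)$, we may take $C_1=14A$. □

## APPENDIX A

**Proofs of lemmas.**

PROOF OF LEMMA 3.1. Fix $i$, and let $w_j=K(u_{ij})\le w_i$. Let $\Pi$ be the orthogonal projection on the vectors $(w_j^{1/2}q(X_j))_j$, where $q$ is a polynomial of degree at most $p$. Then $[S_1]_{ij}=\Pi_{ij}(w_j/w_i)^{1/2}$, and so

$$\sum_j[S_1]_{ij}^2\le\Pi_{ii}=[S_1]_{ii}=\sup_q\frac{w_iq(X_i)^2}{\sum_jw_jq(X_j)^2}\in(0,1].$$

This inequality is known; see Loader (1999), Chapter 2.

Restrict the denominator to the cell of $i$, where $w_j\ge K(1/2)$. This bounds $\Pi_{ii}$ by $K(0)/K(1/2)$ times the leverage of $i$ in the unweighted polynomial regression on that cell. Those leverages sum to at most $p+1$. The rows of one cell involve only the columns of five consecutive cells, so $\|S_1\|^2\le5(p+1)K(0)/K(1/2)$. □

PROOF OF LEMMA 3.2. For $|x|\le\tau+2$ we have $nh_1\phi(x)\ge n^{\eta-o(1)}$, and $\phi$ varies by a factor $1+O(n^{-c})$ over a window. By (B1), we obtain the cell counts and, uniformly in $x$,

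$$\frac1{nh_1\phi(x)}\sum_jK\Big(\frac{X_j-x}{h_1}\Big)\Big(\frac{X_j-x}{h_1}\Big)^l=\mu_l(K)+O(n^{-c}),\qquad 0\le l\le2p.$$

Inverting the moment matrix gives (3).

The rows covered by (3) have bounded absolute sums. By (B1), every other row has at most $n^{\eta+o(1)}$ nonzero entries, and hence absolute sum at most $n^{\eta/2+o(1)}$. This argument applies with arbitrarily small $\eta$, which gives the bound $n^{o(1)}$.

By (3) and (B1), a row with $|X_i|\le\tau$ has squared length $\{R(K_{(p)})+o(1)\}/\{nh_1\phi(X_i)\}$. These rows contribute $\{2R(K_{(p)})+o(1)\}\tau/h_1$ to $\|S_1\|_F^2$. Let $t=\{2\log(nh_1)\}^{1/2}$. By Lemma 3.1, the rows with $\tau<|X_i|\le t$ contribute at most $C(K,p)(t-\tau)/h_1$. The expected number of remaining rows is at most $2ne^{-t^2/2}=2/h_1$. Since $\tau^2/t^2\to1-\eta/(1-a)$, letting $\eta\downarrow0$ proves (4). □

PROOF OF LEMMA 3.3. (a) If $i\in I_1$, then $|Z_i|\le\tau$ and $|X_i-\rho Z_i|\ge(1-\rho)\tau_0$. Given $Z_i$, the latter event has probability at most $n^{-c}$. By (B1), $I_1$ makes up a fraction at most $n^{-c}$ of every $Z$-cell. By (3), the absolute row sums of $P_{I_1}S_2$ are bounded and its absolute column sums are $O(n^{-c})$. Now apply (B3). For $S_1P_{I_2}$, exchange the two covariates and the roles of rows and columns.

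(b) The bound on $\#F$ follows from $P(i\in F)\le n^{-1+a+\eta+o(1)}$ and $a+\eta<1/2$. Let $D'=\{i:\min(|X_i|,|Z_i|)>\tau-1\}$. The joint density satisfies

$$f(x,z)\le C\exp\{-(x^2+z^2)/(2+2\rho)\}.$$

Hence $P(i\in D')$, and the subdensities of $X_i$ and of $Z_i$ on that event, are at most $n^{-1+a-\delta+2\eta+o(1)}$. Markov's inequality gives the bound on $\#D$.

Join two points of $D'$ if their $X$-values are within $2h_1$ or their $Z$-values are within $2h_2$. Integrating out one leaf at a time, the expected number of trees with $s$ vertices in this graph is at most

$$n^{s(a-\delta+2\eta)-(s-1)a+o(1)}=n^{a-s(\delta-2\eta)+o(1)}.$$

W.h.p., therefore, the components have bounded size. There are no edges if $\rho<\rho_2$, and no vertices if $\rho<\rho_1$.

A point lying in the $X$-window of one member of $D$ and in the $Z$-window of a member of $D$ belongs to $D'$. Consequently, members of $D$ in different components have disjoint windows of either kind. The matrices $S_1P_{D\cap\mathcal C}S_2$, for the components $\mathcal C$, thus act on disjoint sets of coordinates within $F$. Each has bounded rank and vanishes off the span of its rows and columns. This gives the block structure.

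Suppose that there are no edges and $i,i'\in D$. Then $[S_2]_{ij}[S_1]_{ji'}\ne0$ forces $i=j=i'$. So $P_DS_2S_1P_D$ is diagonal, and its entries on $D$ are $[S_2]_{ii}[S_1]_{ii}\in(0,1]$.

(c) We follow Lemma 3.1 of Opsomer and Ruppert (1997), on a slowly growing square. Let $\psi(x,z)=f(x,z)/\{\phi(x)\phi(z)\}$. On $[-\tau_0-2,\tau_0+2]^2$,

$$\psi\le n^{\eta+o(1)},\qquad nh_1h_2f\ge n^{1-2a-\eta/(1-\rho)-o(1)}\ge n^c.$$

Insert (3) into $V_{ij}=\sum_{k\in I_0}[S_1]_{ik}[S_2]_{kj}$ and apply (B1). When $\max(|X_i|,|Z_j|)\le\tau_0-1$, this gives $nV_{ij}=\psi(X_i,Z_j)\{1+O(n^{-c})\}$ uniformly. When the maximum is at most $\tau_0+1$, it gives $n|V_{ij}|\le C\psi(X_i,Z_j)$. Otherwise $V_{ij}=0$. The entrywise bound follows.

Let $\psi_L(x,z)=\sum_{l=0}^L\rho^lH_l(x)H_l(z)$. Then $|nV_{ij}-\psi_L(X_i,Z_j)|\le\chi(X_i,Z_j)$, where

$$\chi=C\big(n^{-c}+1\{\max(|x|,|z|)>\tau_0-1\}\big)\psi+|\psi-\psi_L|.$$

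The function $\psi^2\phi(x)\phi(z)$ is a multiple of a normal density. With (B2), this gives $E\chi(X_i,Z_j)^2\le n^{-c}$ for $i\ne j$. On the diagonal, $\sum_iV_{ii}^2\le n^{-1+2\eta+o(1)}$ and

$$E\sum_i\psi_L(X_i,Z_i)^2/n^2\le(L+1)^29^L/n\le n^{-c}.$$

By Markov's inequality, w.h.p.

$$\Big\|V-J-\frac1n\sum_{l=1}^L\rho^lH_l(\boldsymbol X)H_l(\boldsymbol Z)^T\Big\|_F\le n^{-c}.$$

By (B2), the inner products among $\mathbf 1$, the $H_l(\boldsymbol X)$ and the $H_l(\boldsymbol Z)$ have variances at most $9^L/n$. Also

$$E\|P_FH_l(\boldsymbol X)\|^2\le3^LP(i\in F)^{1/2}\le n^{0.11-0.25},$$

and likewise for $\boldsymbol Z$. Set the coordinates in $F$ of the $2L$ Hermite vectors to zero. Their Gram matrix $\hat\Sigma$ is then within $n^{-c}$ of the population Gram matrix $\Sigma$, whose eigenvalues lie in $[1-\rho,1+\rho]$. Multiplying the array of vectors on the right by $\hat\Sigma^{-1/2}\Sigma^{1/2}$ produces the $\xi_l$ and $\zeta_l$.

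Thus $\|V-J-T\|_F\le n^{-c}$, and $\|V\|_F\le C$. Finally, $JT$, $JU=JP_FU$ and $\Delta$ are all $O(n^{-c})$, which proves (5). □

PROOF OF LEMMA 3.4. A row of the smoother matrix $S$ is continuous at any design for which its window has at least $p+1$ distinct points. We may therefore use tied points and separate them afterwards.

(a) Let $0<\kappa<1/(4p)$. Take $x_1=0$, $x_2=1/2$, the points $y_j=1-j\kappa$, and $N$ copies of each $y_j'=1+j\kappa$, for $1\le j\le p$. The leave-one-out identity gives $S_{ij}=(1-S_{ii})\ell_{ij}$ for $j\neq i$, where $\ell_{ij}$ is the weight of point $j$ in the fit at $x_i$ with point $i$ deleted. For $i=1,2$, that fit uses at least $p+1$ distinct points, so $0<S_{ii}<1$.

The deleted fit at $x_1$ interpolates at $x_2,y_1,\dots,y_p$. Hence

$$\ell_{12}=\prod_j\frac{y_j}{y_j-1/2}.$$

To find $\ell_{21}$, apply the deleted fit at $x_2$ to the response $e_1$. As $N\to\infty$, the fitted polynomial tends to the best multiple of $q(x)=\prod_j(y_j'-x)$. Therefore

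$$\ell_{21}\to\frac{K(1/2)q(0)q(1/2)}{K(1/2)q(0)^2+\sum_jK(y_j-1/2)q(y_j)^2}=\{1+O(\kappa^{2p})\}\prod_j\frac{y_j'-1/2}{y_j'}.$$

The limit of $\ell_{12}\ell_{21}$ is $1+p(p+1)\kappa+O(\kappa^2)$. For small $\kappa$ and large $N$, the entries of $Q$ are positive and

$$\det(I-Q)=(1-S_{11})(1-S_{22})(1-\ell_{12}\ell_{21})<0.$$

So $Q$ has an eigenvalue greater than $1$. As an illustration, for $p=1$ and the Epanechnikov kernel, the design $\{0,0.5,0.9,1.1\}$ already gives $\ell_{12}\ell_{21}\approx1.10$.

(b) Add $N'$ copies of each of $p+1$ distinct points of $(3/2,7/4)$. The new points lie outside the windows of $x_1$ and $x_2$ and inside every other window. The vectors that are constant on ties form an invariant subspace, whose dimension does not depend on $N'$. On that subspace, as $N'\to\infty$, every row except the first two tends to interpolation at the new points. The limit matrix is block triangular with diagonal block $Q$. For large $N'$, the smoother thus has an eigenvalue close to $\operatorname{spr}(Q)$. □

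PROOF OF LEMMA 3.5. The argument is the second moment count of tree components of Erdős and Rényi (1960). In the slots, $\phi$ is of exact order $1/(nh_j)$. Also $\tau-\rho t_j\to\infty$, because $\eta<(1-a)(1-\rho^2)$. The region prescribed for a satellite therefore has probability of exact order $1/n$. The region for a principal point has probability

$$n^{-2a-2(1-a)/(1+\rho)+o(1)}=n^{-1-a-\delta+o(1)}.$$

Suppose that the pattern has $b$ points, with regions of probabilities $\pi_1,\dots,\pi_b$. Let $\pi=O(1/n)$ be the probability that an observation falls in some slot of the site. The pattern occurs there with probability

$$\frac{n!}{(n-b)!}\,\pi_1\cdots\pi_b\,(1-\pi)^{n-b}=n^{-s(a+\delta)+o(1)}.$$

There are $n^{(s+1)a+o(1)}$ sites, so the number $N$ of occurrences has $EN=n^{a-s\delta+o(1)}\to\infty$.

Distinct sites that share a slot cannot both carry the pattern. Indeed, the principal points in a shared $Z$-slot determine the $X$-slot, and those in a shared $X$-slot determine all the $Z$-slots. For sites with no common slot, an observation falls in slots of both with probability $n^{-1-a-\delta+o(1)}=o(1/n)$. The multinomial formula then shows that their joint probability of occurrence is $1+o(1)$ times the product, uniformly.

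Hence $\operatorname{Var}N=o((EN)^2)$, and $N\ge EN/2$ w.h.p. Inequality (6) follows from

$$P(\mathcal B_n)\le P(N<EN/2)+2E(N1_{\mathcal B_n})/EN.\qquad\square$$

## APPENDIX B

**Results from probability and analysis.**

**(B1)** Let $|g|\le C$, and let $g$ vanish outside a set of probability at most $\pi$, where $n\pi\ge n^c$. By Bernstein's inequality, for large $n$ the sum $\sum_ig(X_i,Z_i)$ is within $n^{1-c/3}\pi$ of its mean, except with probability at most $\exp(-n^{c/4})$. The bound thus holds simultaneously for polynomially many functions. A grid extends it to translates of a Lipschitz kernel. Only cells within $[-\log n,\log n]$ are occupied w.h.p.

**(B2)** Mehler's formula states that $\psi(x,z)=\sum_{l\ge0}\rho^lH_l(x)H_l(z)$ in $L^2(\phi\otimes\phi)$. Hypercontractivity gives $EH_l(X)^4\le9^l$. See Janson (1997), Chapters 4 and 5.

**(B3)** Let $\|A\|_1$ and $\|A\|_\infty$ be the largest absolute column and row sums. The Riesz–Thorin theorem gives $\|A\|^2\le\|A\|_1\|A\|_\infty$, and $\|A\|_q\le\|A\|^{2/q}\|A\|_\infty^{1-2/q}$ for $q\ge2$.

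**(B4)** In any operator norm, if $\|B^k\|\le C r^k$ for all $k\ge0$, then $\|(B+A)^k\|\le C(r+C\|A\|)^k$ with the same $C$. To see this, use the vector norm $\sup_kr^{-k}\|B^kv\|$.

**(B5)** Schottky's theorem [Conway (1978), Chapter XII]: let $g$ be holomorphic in a disc about the origin, omit the values $0$ and $1$, and satisfy $|g(0)|\le A$. On any smaller concentric disc, $|g|$ is bounded by a constant depending only on $A$ and the ratio of the radii.
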